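# A Star Argument for the Random Generation of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide and Cozman generate the graph of a random Bayesian network with a Markov chain that adds or deletes one arc at a time. Their main theorem states that the chain converges to the uniform distribution on the connected directed acyclic graphs with $n$ labelled nodes. We give a proof of a few lines for every $n\ge 3$; the statement fails for $n=2$. The proof passes through the star centred at a source, and needs no spanning tree, case analysis or sorting. A separate argument shows that convergence persists under any combination of limits of $m\ge n$ arcs, degree $d\ge 3$ and $p\ge 2$ parents per node. For $n\ge4$, none of these thresholds can be lowered by one. Stars also give a short proof for Ide and Cozman's chain on unconstrained polytrees with $n\ge2$ nodes.

## 1 Introduction

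This paper concerns a basic question about connected directed acyclic graphs on $n\ge3$ nodes. Can any such graph be turned into any other by adding and deleting single arcs, while remaining connected and acyclic throughout? There are two reasons to want a transparent answer:

1. It is the only substantial step in the main theorem of Ide and Cozman [3, Theorem 4], which guarantees that their generator of network structures is uniform in the limit.
2. The generator is meant to be used with limits that keep graphs sparse, and the question must be answered again for each such limit.

The difficulty is that the two requirements block the two obvious routes. Connectivity forbids deleting all arcs, and acyclicity forbids adding all arcs. The earlier proofs [3, 8] therefore prune the graph to a tree, reshape the tree into a path, and sort the path. Our observation is that the arcs from a source to all other nodes settle both requirements together. They can always be added, and once they are present every other arc can be deleted.

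Section 2 fixes terminology, and Section 3 discusses earlier work. Section 4 contains the proofs. The main theorem is proved completely in Section 4.1; Sections 4.2 and 4.3 treat the constrained chains and the polytree chain of [3].

## 2 Bayesian networks and graphs

A Bayesian network consists of a directed acyclic graph whose nodes are random variables, together with a distribution for each variable given its parents. Only the graph matters here.

All graphs have the node set $V=\{0,\dots,n-1\}$, and we identify a graph with its set of arcs. An *arc* $(u,v)$ is an ordered pair of distinct nodes; $u$ is a *parent* of $v$, and $v$ is a *child* of $u$. The *degree* of a node is the number of arcs touching it, and a *leaf* is a node of degree one.

A *DAG* is a graph with no directed cycle. In particular, it never contains both $(u,v)$ and $(v,u)$. A *source* is a node without parents. Every DAG has a source, since otherwise walking backwards along arcs would eventually repeat a node.

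A graph is *connected* if it is connected when directions are ignored. A *polytree* is an orientation of a tree on $V$. The *star at* $s$ is the polytree
$$S_s=\{(s,v): v\ne s\}.$$

## 3 Generating Bayesian networks

Ide and Cozman [3] first draw a connected DAG, and then draw its conditional distributions from Dirichlet distributions. Their chain for the first stage adapts the chain of Melançon, Dutour and Bousquet-Mélou [7]. That chain allows disconnected graphs, so all its states are linked through the empty graph. To link connected DAGs, Ide and Cozman use four stages: they pass to a polytree, merge its branches into a path (three cases), align the arcs of the path (two cases), and sort its nodes.

The simplest earlier proof that we know is due to Melançon and Philippe [8]. Their chain has an extra move, which reverses a disconnecting arc; they remark that this move can be dropped when $n\ge3$. Their proof has three stages: take a spanning tree, reduce the number of leaves to two, and put the nodes of the resulting path into position one by one. It also works under a limit of $m\ge n$ arcs, and it joins any two states in at most $(n+7)(n-3/2)$ moves. Theorem 5 below recovers both of these additional conclusions for $n\ge3$, with a smaller bound and without the extra move.

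Later work treats constraints on induced width [4] and exact sampling by enumeration [5]. We do not consider these problems.

## 4 Markov chains for generating connected DAGs

Two ingredients of our proof have precedents. Gray, Mitchell and Roughan [2] link connected undirected graphs by first adding edges and then deleting edges. They pass through the complete graph, which contains all their states; no DAG contains all of ours. Bousquet et al. [1, Lemmas 6 and 7] link constrained spanning trees by first treating trees that share a distinguished vertex, and then passing from one such vertex to another. To our knowledge, the use of a source and its star for the present chain is new. The routine arguments for symmetry and aperiodicity are essentially those of [3].

Consider a Markov chain on a finite set, with transition matrix $P$. A *move* is a transition of positive probability between distinct states. Two states *communicate* if each can be reached from the other by moves; this is an equivalence relation. The chain is *irreducible* if all states communicate. It is *aperiodic* if the possible return times to each state have greatest common divisor one, as happens when $P(x,x)>0$ for all $x$.

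We use the standard convergence theorem [6, Corollary 1.17 and Theorem 4.9]: *a finite irreducible aperiodic chain has a unique stationary distribution, and converges to it from every initial state.* Such a chain is called *ergodic*.

### 4.1 Generating multi-connected DAGs

The states of Algorithm 1 are all the connected DAGs on $V$, polytrees included. Its transitions are those of Algorithm 1 in [3], because a deletion cannot create a cycle and an addition cannot disconnect a graph.

```
Algorithm 1 (Ide and Cozman): connected DAGs
Input: n nodes, N iterations.
1. Start from the directed path 0 -> 1 -> ... -> n-1.
2. Do N times:
3.     Draw an ordered pair (i,j) of distinct nodes uniformly.
4.     Delete the arc (i,j) if it is present; add it if it is absent.
5.     If the result is not a connected DAG, undo line 4.
6. Output the current graph.
```

**Theorem 1** *For $n\ge2$, the transition matrix of Algorithm 1 is symmetric.*

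*Proof.* If two states differ in exactly one arc, each passes to the other with probability $1/(n(n-1))$. All other transitions between distinct states have probability zero. QED

In particular, every move can be undone.

**Theorem 2** *For $n\ge3$, the chain of Algorithm 1 is irreducible.*

*Proof.* Let $s$ be a source of a state $G$. Add the missing arcs of $S_s$ one at a time. No directed cycle appears, because no arc enters $s$. Then delete the arcs outside $S_s$ one at a time. The graph stays connected, because it contains $S_s$. So $G$ communicates with $S_s$, and therefore *any two states with a common source communicate.*

Now let $G$ and $G'$ be any two states, with sources $s$ and $s'$. As $n\ge3$, there is a node $w\notin\{s,s'\}$. Both $s$ and $s'$ are sources of the state $H=\{(v,w):v\ne w\}$. Hence $G$ and $G'$ both communicate with $H$. QED

**Theorem 3** *For $n\ge2$, the chain of Algorithm 1 is aperiodic.*

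*Proof.* Every state has an arc $(i,j)$, and drawing $(j,i)$ leaves the state unchanged. QED

**Theorem 4** *For $n\ge3$, the chain of Algorithm 1 is ergodic. From every initial state, it converges to the uniform distribution on the connected DAGs on $V$.*

*Proof.* The chain is ergodic by Theorems 2 and 3. By Theorem 1, the columns of its matrix sum to one, so the uniform distribution is stationary. QED

This completes the proof of the main theorem. The hypothesis $n\ge3$ is not stated in [3], but it is necessary. For $n=2$ there are two states, $\{(0,1)\}$ and $\{(1,0)\}$, and no moves. For $n=1$ there is no pair to draw.

### 4.2 Generating DAGs under constraints

Ide and Cozman remark that their proofs extend to limits on arcs and degrees, and they also mention limits on parents. We now prove these extensions under the conditions that they need. The states are the connected DAGs that obey the limits, and line 5 also rejects graphs that violate them. The proofs of Theorems 1 and 3 are unchanged, so only irreducibility has to be checked.

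For a limit on arcs, it suffices to perform the moves of Theorem 2 in a different order, using the familiar edge exchange for spanning trees.

**Theorem 5** *Let $m\ge n\ge3$. Restricted to graphs with at most $m$ arcs, the chain of Algorithm 1 is ergodic with uniform stationary distribution. Any two states are joined by at most $(n+5)(n-2)$ moves.*

*Proof.* Start from a state $G$ with source $s$, and repeat the following step.

- If the graph is not a polytree, it has an undirected cycle of length at least three. Delete an arc of this cycle that does not touch $s$.
- If the graph is a polytree other than $S_s$, add a missing arc of $S_s$. The result has $n\le m$ arcs.

The node $s$ remains a source, so every step is a move. Each step shrinks the symmetric difference with $S_s$ by one arc, so we reach $S_s$ in $|G\triangle S_s|$ moves.

Now follow the route $G,S_s,H,S_{s'},G'$ of Theorem 2. The union $G\cup S_s$ is a DAG and $G\cap S_s$ is nonempty, so $|G\triangle S_s|\le\binom n2-1$. Also $|H\triangle S_s|=2(n-2)$. The same holds for $G'$ and $s'$, so the route takes at most
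$$n(n-1)-2+4(n-2)=(n+5)(n-2)$$
moves. QED

The graphs on this route may violate limits on degrees or parents. For those limits we return to the plan of [3, 8], which passes through a path, and carry it out by repeating one operation.

**Theorem 6** *Let $m\ge n\ge3$, $d\ge3$ and $p\ge2$, where any of $m,d,p$ may be infinite. Restricted to graphs with at most $m$ arcs, degrees at most $d$, and at most $p$ parents per node, the chain of Algorithm 1 is ergodic with uniform stationary distribution.*

*Proof.* Suppose the current state is a polytree, $v$ is a leaf, and $(a,b)$ is an arc not touching $v$. We *insert* $v$ into $(a,b)$ in four steps:

1. Add whichever of $(a,v)$ and $(v,b)$ joins $v$ to the end of $(a,b)$ farther from $v$ in the tree.
2. Delete the old arc at $v$.
3. Add the other of $(a,v)$ and $(v,b)$.
4. Delete $(a,b)$.

Each addition creates exactly one undirected cycle. This cycle contains $(a,b)$ and the new arc, which both leave $a$ or both enter $b$, so it is not a directed cycle. Each deletion removes an arc of the cycle just created, so the graph stays connected.

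Throughout, there are at most $n$ arcs and $v$ has degree at most two. The only other possible increases are one extra child for $a$ and one extra parent for $b$. Hence the insertion respects the limits whenever, at the start,
$$a\text{ and }b\text{ have degree at most two, and }a\text{ is the only parent of }b. \tag{1}$$

From any state, delete arcs until a polytree remains. Choose two leaves; they are not adjacent, as $n\ge3$. By acyclicity we can name them $r$ and $t$ so that no directed path leads from $t$ to $r$. Add $(r,t)$ and delete the old arc at $t$. These moves respect the limits, since there are at most $n$ arcs and $r,t$ have degree at most two.

The arc $(r,t)$ now forms a directed path $Q$ that is attached to the rest of the polytree by a single arc, at its first node $r$. Every arc of such a path satisfies (1). While there are nodes outside $Q$, take one of them farthest from $r$. It is a leaf, so we can insert it into an arc of $Q$. This lengthens $Q$ and attaches nothing new to it. We end with a directed path through all $n$ nodes.

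It remains to link these paths, which we regard as orderings of $V$. All their arcs satisfy (1). For $2\le k\le n-1$, inserting the first node between the nodes in positions $k$ and $k+1$ rotates the first $k$ positions. Following this by the inverse rotation of the first $k-1$ positions exchanges positions $1$ and $k$. Inserting the last node between the two nodes before it exchanges positions $n-1$ and $n$. These transpositions generate all permutations of the positions, so all the paths communicate. QED

The thresholds are sharp. If $m=n-1$, every state is a polytree and there are no moves. The same holds if $p=1$, because a DAG has a source and then has at most $n-1$ arcs.

If $d=2$, every state is an orientation of a path or a cycle through all nodes. Associate with each state its undirected cycle, joining the two ends in the case of a path. No move changes this cycle, and all $(n-1)!/2$ cycles occur. The chain is therefore reducible for $n\ge4$.

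### 4.3 Generating polytrees

The second chain of [3] has all polytrees on $V$ as its states. It combines a deletion and an addition in one transition.

```
Algorithm 2 (Ide and Cozman): polytrees
Input: n nodes, N iterations.
1. Start from the directed path 0 -> 1 -> ... -> n-1.
2. Do N times:
3.     Draw an ordered pair (i,j) of distinct nodes uniformly.
4.     If the arc (i,j) is absent:
5.         Let k precede j on the undirected path from i to j
           (possibly k = i), and delete the arc between k and j.
6.         Add (i,j) or (j,i), according to a fair coin.
7. Output the current graph.
```

**Theorem 7** *For $n\ge2$, the chain of Algorithm 2 is ergodic, and its stationary distribution is uniform on the polytrees on $V$.*

*Proof.* A move either reverses an arc, or replaces an arc between $k$ and $j$ by an arc between $i$ and $j$, where $i\ne k$. In both cases the two states determine the pair $(i,j)$ and the coin, so the move has probability $1/(2n(n-1))$. With the appropriate coin, a reversal is undone by drawing $(j,i)$. A replacement is undone by drawing $(k,j)$, since $i$ precedes $j$ on the new path from $k$ to $j$. The matrix is thus symmetric, and the uniform distribution is stationary. Drawing an existing arc changes nothing, so the chain is aperiodic.

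From any state, draw $(0,1),\dots,(0,n-1)$ in turn, with the coin always choosing the drawn direction. After step $j$ the arc $(0,j)$ is present. A later step $j'$ can delete only an arc touching $j'$, so $(0,j)$ remains. Every state therefore reaches $S_0$, and by symmetry the chain is irreducible. QED

## 5 Conclusion

For $n\ge3$, the irreducibility behind the main theorem of Ide and Cozman comes down to two facts. Connected DAGs with a common source communicate through the star at that source, and any two nodes are sources of a common connected DAG. The same moves, reordered, handle any limit of $m\ge n$ arcs. Limits of $d\ge3$ on degrees and $p\ge2$ on parents are handled by the longer argument with leaf insertions. Like the theorems of [3, 8], these results concern the limiting distribution; we have not estimated how many iterations are needed to approach it.
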